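\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Riemannian Quintics in Tension at High Speed:\\ the Limit on Spheres and the Actuator Cost for Rigid Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies minimizing Riemannian quintics in tension when the time horizon and the tension are fixed and nonzero boundary velocities are multiplied by a large factor $\lambda$. On spheres and their quotients, a minimizer passing from one geodesic to another must slow down to speed $O(\sqrt\lambda)$. The limit of its rescaled cost is determined, and depends on the boundary data only through the two speeds and on whether the geodesics meet. The energy needed to command a first-order actuator along such trajectories is then estimated for a rigid body. For generic boundary data, the least possible energy has order $\lambda^2$ for every inertia tensor, whereas the quintics of every non-spherical body require order $\lambda^4$ and improve on Riemannian cubics by at most a bounded factor. For a spherical body with overdamped tension, the improvement is unbounded on an open set of boundary data.
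\end{abstract}

\section{Introduction}
Trajectories for mechanical systems are often planned by minimizing a covariant derivative of the velocity. Penalizing acceleration gives the Riemannian cubics of \cite{NHP}, penalizing jerk gives Riemannian quintics \cite{CSC95,Zefran}, and lower-order penalties put these curves in tension \cite{SCC00}. The Euler--Lagrange equations and the existence of minimizers are well understood \cite{GGP}, and accurate approximations are available for nearly geodesic cubics on $\SO(3)$ \cite{Noakes}. Much less is known about the shape of a global minimizer when the boundary velocities are large.

This regime is singled out by Camarinha and Goodman \cite{CG}. They obtain quintics in tension by restricting the energy of a generalized Sasaki metric on $T^{(2)}M$ to jet lifts (see \cite{CG2} for the metrics of higher order), and propose them as nominal trajectories for a rigid body whose torque comes from a first-order actuator. They expect quintics to outperform cubics when the boundary conditions are aggressive. Their simulation shows a small gain, and they point out that the problem of minimizing the actual command is not solved by their construction. It is thus natural to ask what a fast quintic looks like, how much it can save, and how far it is from the true optimum.

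In this work, we multiply the boundary velocities by $\lambda$, keep all other data fixed, and let $\lambda\to\infty$. In Euclidean space the rescaled cost tends to a quadratic form in the boundary velocities. On a sphere the answer is of a different kind. A fast curve with moderate jerk cannot leave its great circle, so a minimizer joining two different circles must almost stop. Its limiting velocity profile needs one zero if the circles meet and two zeros if they do not, and this count is all that remains of the geometry in the limiting cost (Theorem~\ref{thm:main}). On closed manifolds of negative curvature, no such constraint remains (Proposition~\ref{prop:neg}).

We then turn to the command energy needed to follow a trajectory exactly. For generic data its minimum has order $\lambda^2$, whatever the inertia tensor (Theorem~\ref{thm:opt}). For a non-spherical body, minimizing quintics generically need order $\lambda^4$, and minimizing cubics need no larger order (Theorem~\ref{thm:nonsph}). For a spherical body we compute the leading constant of the minimum for generic data. We also show that, with overdamped tension, the ratio of the quintic's energy to the cubic's tends to zero on an open set of data (Theorem~\ref{thm:sph}). An unbounded advantage on an open set of data therefore occurs for spherical inertia and for no other.

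Several of the tools come from quantum mechanics. The correspondence between curves developed onto a sphere and a driven spin, including its relation to the Landau--Zener problem \cite{Zener}, is described by Rojo and Bloch \cite{RB}. Our basic estimate refines the integration by parts behind the adiabatic theorem \cite{Kato}, and steering through eigenvalue intersections is the principle of the adiabatic control methods of \cite{BCMS}. In those settings slow variation is assumed or imposed by design. Here it is forced by the variational problem, and the endpoint conditions must be met exactly.

\section{Quintics in Tension at High Speed}

\subsection{Velocity Profiles}

Let $M$ be a closed connected Riemannian manifold of dimension $n\ge2$. Fix $T>0$, tension parameters $\varepsilon_1\ge0$ and $\varepsilon_2>0$, and nonzero vectors $v_i\in T_{x_i}M$ with norms $r_i$, $i=0,1$. We minimize
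\[
E[q]=\int_0^T\!\big(\varepsilon_1^2\|\dot q\|^2+\varepsilon_2^2\|\nabla_{\dot q}\dot q\|^2+\|\nabla_{\dot q}^2\dot q\|^2\big)\,dt
\]
over curves of Sobolev class $H^3$ satisfying
\begin{equation}\label{eq:bc}
(q,\dot q)(0)=(x_0,\lambda v_0),\qquad (q,\dot q)(T)=(x_1,\lambda v_1).
\end{equation}
The end accelerations are either free, as in the simulations of \cite{CG} (the \emph{natural} case), or zero (the \emph{clamped} case). All statements about quintics cover both cases. The minimum is denoted by $V(\lambda)$, and the minimizers are called \emph{minimizing quintics}. Likewise, \emph{minimizing cubics} minimize $\int\|\nabla_{\dot q}\dot q\|^2dt$ under \eqref{eq:bc}.

Throughout, $c,c'$ are positive constants independent of $\lambda$, and $\|\cdot\|_p$ is the $L^p$ norm in time. We write $a\asymp b$ if $cb\le a\le c'b$ for all large $\lambda$. A \emph{bump} is a smooth nonnegative compactly supported function with integral one.

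The \emph{profile} $w:[0,T]\to\R^n$ of $q$ consists of the components of $\dot q/\lambda$ in a parallel orthonormal frame. Then $E[q]=\lambda^2Q(w)$, where
\[
Q(w)=\int_0^T\big(\varepsilon_1^2|w|^2+\varepsilon_2^2|\dot w|^2+|\ddot w|^2\big)\,dt.
\]
Since $|w(0)|=r_0$, a bound on $Q(w)$ is a bound in $H^2$, and gives compactness in $C^1$. Minimizers therefore exist by the direct method. One admissible curve brakes along the geodesic tangent to $v_0$, moves from rest to rest along a shortest geodesic, and accelerates along the geodesic tangent to $v_1$. Hence the minimum is $O(\lambda^2)$, for both quintics and cubics.

Let $\cH^d$ denote $H^2([0,T],\R^d)$ in the natural case, and its subspace $\dot w(0)=\dot w(T)=0$ in the clamped case. A zero of $w$ is \emph{simple} if $\dot w\neq0$ there. Otherwise it is \emph{double}, and is counted twice. For $m=0,1,2$, let $\cZ_m^d$ be the set of $w\in\cH^d$ with $|w(0)|=r_0$, $|w(T)|=r_1$ and at least $m$ zeros, and put
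\[
W_m:=\inf\{Q(f): f\in\cZ_m^1\}.
\]
The numbers $W_0\le W_1\le W_2$ do not involve $M$.

\begin{lemma}\label{lem:scalar}
For every $d\geq1$, the minimum of $Q$ on $\cZ_m^d$ is attained and equals $W_m$.
\end{lemma}

\begin{IEEEproof}
Two zeros that merge under $C^1$ convergence form a double zero. So $\cZ_m^d$ is sequentially weakly closed, and the minimum is attained.

Given $w\in\cZ_m^d$, select $m$ of its zeros, with multiplicity. Among the functions in $\cH^1$ having these zeros, let $\phi_0,\phi_1$ minimize $Q$ with end values $(1,0)$ and $(0,1)$. Each component of $w-\phi_0w(0)-\phi_1w(T)$ is $Q$-orthogonal to $\phi_0$ and $\phi_1$. Hence
\begin{equation}\label{eq:scalar}
\begin{split}
Q(w)\ge{}& r_0^2Q(\phi_0)+r_1^2Q(\phi_1)\\
&+2\langle w(0),w(T)\rangle\, Q(\phi_0,\phi_1)\\
\ge{}&\min_\pm Q(r_0\phi_0\pm r_1\phi_1)\ge W_m.
\end{split}
\end{equation}
The reverse inequality for the minimum is clear.
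\end{IEEEproof}

We call the tension \emph{overdamped} if $\varepsilon_2^2\ge2\varepsilon_1$. This includes the values $\varepsilon_1=0.01$, $\varepsilon_2=0.5$ used in \cite{CG}.

\begin{proposition}\label{prop:over}
Suppose the tension is overdamped. Then $W_0<W_1<W_2$, and the following hold.
\begin{enumerate}
\item $W_0$ and $W_1$ are the minima of $Q$ on $\cH^1$ with end values $(r_0,r_1)$ and $(r_0,-r_1)$, respectively. The first is attained by a positive function.
\item Every minimizer in $\cZ_2^d$ vanishes at exactly one point, where it has a double zero, and has constant direction on either side of that point.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The Euler--Lagrange equation of $Q$ factors as
\begin{equation}\label{eq:factor}
h:=\ddot f-\mu_2^2f,\qquad \ddot h=\mu_1^2h,
\end{equation}
with $\mu_1\ge0$, $\mu_2>0$, $\mu_1^2+\mu_2^2=\varepsilon_2^2$ and $\mu_1\mu_2=\varepsilon_1$. A nonzero $h$ has at most one zero, which is simple. The \emph{end condition} is $\ddot f=0$ in the natural case and $\dot f=0$ in the clamped case. At a positive local maximum of $f$, either interior or at an endpoint satisfying the end condition, we have $h<0$. At a nonpositive interior minimum we have $h\ge0$, strictly if $f<0$. This has two consequences.

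(a) \emph{A solution on $[0,T]$ satisfying both end conditions changes sign at most once.} Otherwise, up to sign, it has a negative minimum between two positive maxima, and $h$ has two zeros.

(b) \emph{Let $f$ be a solution on $[0,s]$ satisfying the end condition at $0$, with $f(0)>0$ and $f(s)=\dot f(s)=0$. Then $f>0$ on $[0,s)$, $\ddot f(s)>0$ and $\dddot f(s)>0$.} Indeed,
\[
f(t)=\frac1{\mu_2}\int_t^s h(r)\sinh\big(\mu_2(r-t)\big)\,dr .
\]
At the maximum of $f$ we have $h<0$, and the formula shows that $h$ is positive at some later time. So $h<0$ on $[0,\zeta)$ and $h,\dot h>0$ on $(\zeta,s]$, for some $\zeta\in(0,s)$. The formula gives $f>0$ on $[\zeta,s)$, and $f$ has no nonpositive minimum in $(0,\zeta)$. Finally, $\ddot f(s)=h(s)$ and $\dddot f(s)=\dot h(s)$.

Now let $f$ be a scalar minimizer for $m=1$ or $2$, with $f(0)=r_0$. If $f$ has a double zero, it solves \eqref{eq:factor} on both sides of it, and by (b) it has no other zero. If not, its zeros persist under small perturbations, so $f$ solves \eqref{eq:factor} on $[0,T]$ and has just one zero by (a).

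For $m=2$ only the first alternative is possible. By \eqref{eq:scalar}, a minimizer $w\in\cZ_2^d$ with two distinct zeros would produce a scalar minimizer with the same zeros. So $w$ has a single, double, zero $s$. Equality in \eqref{eq:scalar} gives $w=\phi_0w(0)+\phi_1w(T)$, with $\phi_0$ supported in $[0,s]$ and $\phi_1$ in $[s,T]$. This proves 2).

For $m=1$, suppose $f$ has a double zero $s$. Changing its sign on $[s,T]$ if necessary, we may assume $f(T)=-r_1$. Every function with these end values has a zero, so $f$ minimizes $Q$ among all of them and is smooth. But (b), applied on each side, gives both $\ddot f(s)>0$ and $\ddot f(s)<0$. Thus the second alternative holds, which identifies $W_1$ and shows that $W_1<W_2$.

For $m=0$, take $\phi_0,\phi_1$ with no prescribed zeros, and let $h$ correspond to $\phi_0$. Integration by parts gives
\[
Q(\phi_0,\phi_1)=-\dot h(T)+\mu_1^2\dot\phi_0(T).
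\]
We have $\phi_0>0$ on $[0,T)$ and $\dot h(T)>0$. This follows from (b) in the clamped case, and from $h(0)<0=h(T)$ in the natural case. Hence $Q(\phi_0,\phi_1)<0$. Since $\phi_1(t)=\phi_0(T-t)$, the function $r_0\phi_0+r_1\phi_1$ is positive, and it costs strictly less than $r_0\phi_0-r_1\phi_1$.
\end{IEEEproof}

For example, in the clamped case with $\varepsilon_1=0$, solving \eqref{eq:factor} gives
\begin{gather*}
W_0=(r_0-r_1)^2\eta(T),\qquad W_1=(r_0+r_1)^2\eta(T),\\
W_2=\min_{0<s<T}\big(r_0^2\eta(s)+r_1^2\eta(T-s)\big),
\end{gather*}
where $\eta(t)=\varepsilon_2^3/\big(\varepsilon_2t-2\tanh(\varepsilon_2t/2)\big)$.

\subsection{A Speed Limit on the Sphere}

Consider the unit sphere $S^n\subset\R e_0\oplus\R^n$. A curve $q$ and a parallel frame along it form the columns of a matrix $g\in\SO(n+1)$, with $q=ge_0$, and
\begin{equation}\label{eq:frame}
\dot g=\lambda\, gX(w),
\end{equation}
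where $X(w)=we_0^T-e_0w^T$. Where $w\ne0$, set
\[
\nu=w/|w|,\qquad P=gX(\nu)g^T .
\]
The skew matrix $P$ represents the oriented great circle tangent to $q$. Direct multiplication shows that
\begin{equation}\label{eq:bracket}
[X(\nu),[X(\nu),X(\xi)]]=-X(\xi)\qquad\text{for }\xi\perp\nu .
\end{equation}
The same identity holds for the hat map $X(w)=\hat w\in\so(3)$, defined by $\hat w\xi=w\times\xi$. The next lemma applies to both choices of $X$.

\begin{lemma}\label{lem:speed}
Let $g$ solve \eqref{eq:frame} on $[t_0,t_1]$, where $w\in H^2$ and $|w|\ge b>0$. Then, with $c$ depending only on $n$,
\begin{equation}\label{eq:speed}
|P(t_1)-P(t_0)|\le \frac{c}{\lambda b^2}\big(\|\dot w\|_\infty+\|\ddot w\|_1\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put
\[
Z=\frac{[X(w),X(\dot w)]}{\lambda|w|^3}=\frac{[X(\nu),X(\dot\nu)]}{\lambda|w|}.
\]
We have $\dot P=gX(\dot\nu)g^T$, and $\lambda[X(w),Z]=-X(\dot\nu)$ by \eqref{eq:bracket}. Thus $P+gZg^T$ has derivative $g\dot Zg^T$, and the left side of \eqref{eq:speed} is at most
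\begin{equation}\label{eq:three}
\frac c\lambda\left(\frac{\|\dot w\|_\infty}{b^2}+\frac{\|\ddot w\|_1}{b^2}+\int_{t_0}^{t_1}\frac{|\dot w|^2}{|w|^3}\,dt\right).
\end{equation}
The function $\Psi(y)=b^{-2}y(y^2+b^2)^{-1/2}$ satisfies $|\Psi|\le b^{-2}$ and $\Psi'(y)=(y^2+b^2)^{-3/2}$. Since $2|w|^2\ge w_i^2+b^2$ for each component $w_i$,
\[
\int\frac{\dot w_i^2}{|w|^3}\,dt\le 2^{3/2}\int\dot w_i\,\frac{d}{dt}\Psi(w_i)\,dt .
\]
After an integration by parts, the last integral is at most $b^{-2}(2\|\dot w\|_\infty+\|\ddot w\|_1)$.
\end{IEEEproof}

For profiles bounded in $H^2$, the great circle can therefore change appreciably only where $|w|=O(\lambda^{-1/2})$. Near a simple zero, the change is described by the Landau--Zener formula \cite{Zener}, which we use in the following form. Let $a,\beta\in\R^3$ be orthogonal, with $a\neq0$, and let $G(\sigma)\in\SO(3)$ solve $G'=G\,(\beta+\sigma a)^\wedge$. Then the direction of $G(\sigma)(\beta+\sigma a)$ has limits as $\sigma\to\pm\infty$, and the angle $\theta$ between them satisfies
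\begin{equation}\label{eq:LZ}
\sin^2(\theta/2)=\exp\left(-\frac{\pi|\beta|^2}{2|a|}\right).
\end{equation}

\begin{lemma}\label{lem:simple}
Along a sequence $\lambda\to\infty$, let $q_\lambda$ be curves on $S^n$ whose initial and final oriented great circles are fixed and distinct. Suppose their profiles $w_\lambda$ converge weakly in $H^2$ to a function $w$ with exactly one zero, which is interior and simple. Then the two circles meet. If $\theta\in(0,\pi]$ is their angle and $t_\lambda$ minimizes $|w_\lambda|$, then
\[
\frac{\lambda|w_\lambda(t_\lambda)|^2}{|\dot w_\lambda(t_\lambda)|}\longrightarrow\frac4\pi\log\frac1{\sin(\theta/2)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $P_0,P_1$ represent the two circles, let $s$ be the zero, and put $a=\dot w(s)$. Then $t_\lambda\to s$ and $w_\lambda(t_\lambda)\perp\dot w_\lambda(t_\lambda)$. By $C^1$ convergence,
\begin{equation}\label{eq:cone}
|w_\lambda(t)|\ge c|t-t_\lambda|\qquad\text{on }[0,T].
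\end{equation}
Lemma~\ref{lem:speed} shows that $\sqrt\lambda\,w_\lambda(t_\lambda)$ is bounded. Pass to any subsequence on which it converges to some $\beta\perp a$, and on which $g_\lambda(t_\lambda)$ converges.

Set $t=t_\lambda+\sigma/\sqrt\lambda$. Locally uniformly in $\sigma$, we have $\sqrt\lambda\,w_\lambda(t)\to\beta+\sigma a$, and hence $g_\lambda(t)\to G(\sigma)$, where $G'=GX(\beta+\sigma a)$. Let $P_G(\sigma)$ be the great circle of this limiting curve. Applying Lemma~\ref{lem:speed} and \eqref{eq:cone} to the two intervals on which $|\sigma|\ge\ell$ gives
\[
|P_G(-\ell)-P_0|+|P_G(\ell)-P_1|\le c/\ell^2\qquad(\ell>0).
\]
Let $\Lambda$ be a three-dimensional subspace containing $e_0$, $a$ and $\beta$. The matrices $X(\beta+\sigma a)$ generate rotations of $\Lambda$, so all the circles $P_G(\sigma)$ lie in the unit $2$-sphere of $G(0)\Lambda$. So do their limits $P_0$ and $P_1$, which consequently meet. On $\Lambda$ we have $X(y)=(e_0\times y)^\wedge$, so \eqref{eq:LZ} determines $|\beta|^2/|a|$. The value does not depend on the subsequence.
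\end{IEEEproof}

\subsection{The Limiting Cost}

Let $\gamma_0,\gamma_1$ be the oriented geodesics tangent to $v_0,v_1$.

\begin{theorem}\label{thm:main}
Let $M$ have constant curvature $\kappa^2$, with $\kappa>0$, and suppose $\gamma_0\ne\gamma_1$. Put $m=1$ if these geodesics meet and $m=2$ otherwise. Then
\begin{equation}\label{eq:limit}
\lim_{\lambda\to\infty}\lambda^{-2}V(\lambda)=W_m .
\end{equation}
Moreover, minimizing quintics have the following properties.
\begin{enumerate}
\item Their least speed is $O(\sqrt\lambda)$.
\item Along any sequence $\lambda\to\infty$, a subsequence of their profiles converges in $H^2$ to a minimizer of $Q$ on $\cZ_m^n$.
\item Suppose $M$ is a sphere or a real projective space, the tension is overdamped, and $\gamma_0,\gamma_1$ meet at angle $\theta$. Then, at a time of least speed,
\[
\frac{\kappa\|\dot q\|^2}{\|\nabla_{\dot q}\dot q\|}\longrightarrow\frac4\pi\log\frac1{\sin(\theta/2)}.
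\]
\end{enumerate}
If instead $\gamma_0=\gamma_1$ and the tension is overdamped, \eqref{eq:limit} holds with $m=0$.
\end{theorem}

\begin{IEEEproof}
Rescaling the metric to curvature one replaces $\lambda$ by $\kappa\lambda$ and preserves profiles. Lift the initial data to $S^n$. Then $V(\lambda)$ is the least of the minima for the finitely many lifts of the final data, and some lift of $\gamma_1$ meets the lift of $\gamma_0$ exactly when $\gamma_1$ meets $\gamma_0$. Since $W_0\le W_1\le W_2$, it suffices to treat $M=S^n$.

\emph{Upper bound.} A scalar minimizer for $W_m$ can be approximated in $H^2$ by smooth functions in $\cZ_m^1$ having only simple zeros. Indeed, a function with a double zero is an $H^2$-limit of functions vanishing near that point, and a small perturbation supported there creates two sign changes. Sign changes survive smoothing, and Sard's theorem then makes all zeros simple. It therefore suffices to take such a function $f$, with $N\ge m$ zeros, and to construct admissible curves with $\lambda^{-2}E\to Q(f)$.

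Choose oriented great circles $\gamma_0=\delta_0,\delta_1,\dots,\delta_N=\gamma_1$ such that $\delta_{j-1}$ and $\delta_j$ meet at an angle $\theta_j\in(0,\pi]$. This is possible because $N\ge m$ and any two great circles are met by a third, different from both. Surround the zeros of $f$ by disjoint closed intervals $I_1,\dots,I_N\subset(0,T)$, in increasing order. On $I_j$ consider an arc with profile
\[
w=fe_1+b\chi_je_2,
\]
where $\chi_j$ is a bump supported in the interior of $I_j$ and positive at the zero of $f$.

This arc lies in a great $2$-sphere. Near each end it runs along a great circle with speed $\lambda|f|$, and the angle between these two oriented circles is continuous in $b$. For $b=0$ the arc retraces its path, so the angle is $\pi$. For $b=\lambda^{-1/4}$ we have $|w|\ge cb$, so the angle is $O(\lambda^{-1/2})$ by Lemma~\ref{lem:speed}. For large $\lambda$, some $b\in[0,\lambda^{-1/4}]$ thus gives exactly the angle $\theta_j$. Pairs of oriented great circles meeting at a given angle are congruent. After an isometry, the arc therefore enters along $\delta_{j-1}$ and leaves along $\delta_j$.

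On each of the $N+1$ remaining time intervals, we must join two given points of one of the circles $\delta_j$. We follow that circle with speed $\lambda|f|+p\psi$, where $\psi$ is a bump in the interior of the interval and $p\in[0,2\pi)$ gives the required distance modulo $2\pi$. The pieces fit together smoothly, and the resulting curve is admissible. Since $b\to0$ and $p/\lambda\to0$, its rescaled cost tends to $Q(f)$.

If $\gamma_0=\gamma_1$, use the same construction with $N=0$ and the positive minimizer of Proposition~\ref{prop:over}. The lower bound $W_0$ in that case is Lemma~\ref{lem:scalar}.

\emph{Lower bound.} Let $\gamma_0\neq\gamma_1$. The profiles $w_\lambda$ of minimizing quintics are bounded in $H^2$, so Lemma~\ref{lem:speed} gives $\min|w_\lambda|=O(\lambda^{-1/2})$. This proves 1), and shows that every weak limit $w$ belongs to $\cZ_1^n$. If $w\notin\cZ_2^n$, it has exactly one zero, which is simple, and the circles meet by Lemma~\ref{lem:simple}. Thus $w\in\cZ_m^n$ in either case, and
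\[
W_m\le Q(w)\le\liminf Q(w_\lambda)\le\limsup Q(w_\lambda)\le W_m .
\]
This proves \eqref{eq:limit}. It also gives $Q(w_\lambda-w)\to0$, and hence 2). Under the hypotheses of 3), we have $Q(w)=W_1<W_2$, so Lemma~\ref{lem:simple} applies to every convergent subsequence.
\end{IEEEproof}

Take $M=\SO(3)$ with the bi-invariant metric $\|R\hat\Omega\|=|\Omega|$. This is a real projective space with $\kappa=1/2$. For $v_i=R_i\hat\Omega_i$, the geodesic $\gamma_i$ is the set $\{R:R\Omega_i=R_i\Omega_i\}$. Define the body and spatial angles
\begin{equation}\label{eq:angles}
\theta_b=\angle(\Omega_0,\Omega_1),\qquad\theta_s=\angle(R_0\Omega_0,R_1\Omega_1).
\end{equation}
The geodesics meet exactly when $\theta_b=\theta_s$, so the generic limit is $W_2$. With overdamped tension, the limiting profile then comes to rest with zero acceleration, however small these two angles are.

The additional cost is a consequence of the curvature, as the following comparison shows.

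\begin{proposition}\label{prop:neg}
If the closed manifold $M$ has negative sectional curvature, then $\lambda^{-2}V(\lambda)\to W_0$ for all boundary data.
\end{proposition}

\begin{IEEEproof}
The geodesic flow is a mixing Anosov flow, and we use two standard properties of such flows \cite{KH}. First, for every $\epsilon>0$, any two orbit segments are $\epsilon$-shadowed in succession by one orbit, with a transition time depending only on $\epsilon$. Second, for small $\epsilon$, two orbits that are $\epsilon$-close on $[-\ell,\ell]$ are $O(e^{-c\ell})$-close at time $0$, after a bounded time shift.

Apply these to segments centered at arbitrary unit vectors $\xi_0,\xi_1$. For every large $\ell$ we obtain a geodesic of length $\ell+O(1)$ whose end tangents are $O(e^{-c\ell})$-close to $\xi_0,\xi_1$. Modifying it with cutoffs gives a unit-speed curve $\sigma$ of length $\ell+O(1)$ that agrees near its ends with the geodesics through $\xi_0,\xi_1$. Its covariant acceleration and jerk are $O(e^{-c\ell})$.

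Let $f$ be a scalar minimizer for $W_0$ with $f(0)=r_0$, and choose $s<T$ so that $f\ne0$ on $[s,T]$. Follow $\gamma_0$ with signed speed $\lambda f$ until time $s$. Let $\xi_0$ be the direction of motion at that time, and put $\xi_1=v_1/r_1$ and $\ell=\lambda\int_s^T|f|$. Now traverse $\sigma$ with speed $\lambda|f|+p\psi$, where $\psi$ is a bump in $(s,T)$ and $p=O(1)$ matches the length. The rescaled cost tends to $Q(f)=W_0$. Lemma~\ref{lem:scalar} supplies the lower bound.
\end{IEEEproof}

\section{Rigid Bodies with Actuator Lag}

Let $\J=\operatorname{diag}(J_1,J_2,J_3)$ be positive definite. The model of \cite{CG} is
\[
\dot R=R\hat\Omega,\qquad \J\dot\Omega=\J\Omega\times\Omega+\tau,\qquad C\dot\tau+\tau=KU,
\]
with command $U$ and constants $C,K>0$. Every $H^3$ attitude curve determines the command that produces it, and thereby a \emph{command energy}
\[
\cA[R]=\int_0^T|U|^2dt=\frac1{K^2}\int_0^T|\tau+C\dot\tau|^2dt .
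\]
The boundary values of $(R,\Omega)$ are $(R_i,\lambda\Omega_i)$, with $\Omega_i\neq0$, and we write $L_i=R_i\J\Omega_i$. Let $\cA^*(\lambda)$ be the infimum of $\cA$ over curves with these boundary values and with $\tau(0)=\tau(T)=0$. For such curves,
\begin{equation}\label{eq:A}
K^2\cA[R]=\|\tau\|_2^2+C^2\|\dot\tau\|_2^2 .
\end{equation}
Cubics and natural quintics may have nonzero end torques, and we do not charge them for this.

Cubics and quintics are taken for the left-invariant metric defined by $\J$. In body coordinates, its covariant derivative along $R$ is $D=\frac d{dt}+\Gamma(\Omega)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\Omega)\xi=\tfrac12\big(\Omega\times\xi-\J^{-1}(\J\Omega\times\xi+\J\xi\times\Omega)\big).
\end{equation}
The covariant acceleration is $\alpha:=D\Omega=\J^{-1}\tau$. From now on $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. Since $\Gamma(\Omega)$ is skew for the metric,
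\begin{equation}\label{eq:skew}
\langle\Gamma(\Omega)\xi,\J\Omega\rangle=\langle\xi,\J\Omega\times\Omega\rangle .
\end{equation}

We first note that the loss of speed in Theorem~\ref{thm:main} extends to symmetric tops. Every physical top satisfies $J_3\le2J_1$, and so is covered by the next result.

\begin{proposition}
Suppose $J_1=J_2$ and $J_3<4J_1$. If $L_0/|L_0|\ne L_1/|L_1|$, the least speed of a minimizing quintic is $O(\sqrt\lambda)$.
\end{proposition}

\begin{IEEEproof}
Normalize $J_1=1$ and write $j=J_3$, $\Pi=\J\Omega$ and $\rho=(1-j)\langle\Omega,e_3\rangle$. Then $\Omega=\Pi+\rho e_3$ and $\dot\Pi=-\rho\hat e_3\Pi+\tau$. From \eqref{eq:Gamma},
\[
S:=\rho\hat e_3-\Gamma(\Omega)=-\tfrac j2\J^{-1}\hat\Omega .
\]
For $\Pi\neq0$, the eigenvalues of $S$ are $0,\pm i\omega$, where
\[
4\omega^2=j(\Pi_1^2+\Pi_2^2)+\Pi_3^2<4|\Pi|^2 .
\]
The eigenvalues of $\hat\Pi$ on $\Pi^\perp$ are $\pm i|\Pi|$. Hence the Sylvester equation
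\[
\hat\Pi Y+YS=|\Pi|^{-1}\operatorname{pr}_{\Pi^\perp}\J
\]
has a unique solution $Y(\Pi):\R^3\to\Pi^\perp$. It is smooth, homogeneous of degree $-2$, and equivariant under rotations about $e_3$. Equivariance gives $\dot Y=-\rho[\hat e_3,Y]+dY(\tau)$. Since $R\Pi$ has derivative $R\tau$, it follows that
\[
\frac d{dt}\left(RY\alpha-\frac{R\Pi}{|\Pi|}\right)=R\big(YD\alpha+dY(\tau)\alpha\big).
\]
The norms of $\Pi,\alpha,D\alpha$ are comparable to those of $\lambda w,\lambda\dot w,\lambda\ddot w$, where $w$ is the profile. If $b=\min|w|>0$, the change in $R\Pi/|\Pi|$ is thus bounded by \eqref{eq:three}, and so by $c/(\lambda b^2)$. Hence $b=O(\lambda^{-1/2})$.
\end{IEEEproof}

\subsection{The Order of the Minimum Command}

In the variables $x=\J\Omega/\lambda$ and $u=\tau/\lambda$, Euler's equation reads
\begin{equation}\label{eq:euler}
\dot x=\lambda F(x)+u,\qquad F(x)=x\times\J^{-1}x .
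\end{equation}
The free motion preserves $|x|^2$ and $\langle x,\J^{-1}x\rangle$. Braking along a geodesic uses a torque parallel to $x$, which in general oscillates in the body at a frequency of order $\lambda$. To avoid this expense, we first bring the body to a steady rotation. The argument uses the classical first integral for a torque along a principal axis; see, for example, \cite{LW}.

\begin{theorem}\label{thm:opt}
For every $\J$ and all boundary data, $\cA^*(\lambda)=O(\lambda^2)$. If $L_0\ne L_1$, then $\cA^*(\lambda)\asymp\lambda^2$.
\end{theorem}

\begin{IEEEproof}
Since $Rx$ has derivative $Ru$, every admissible curve satisfies
\begin{equation}\label{eq:impulse}
\|u\|_1\ge|L_1-L_0| .
\end{equation}
With \eqref{eq:A}, this gives the lower bound.

For the upper bound, it suffices to steer any given $x(0)$ to $0$ in time $T/3$, with a smooth $u$ that vanishes near the ends and is bounded in $C^1$ uniformly for large $\lambda$. Time reversal then provides the final third of the motion. In the middle third we join the two attitudes at rest along a one-parameter subgroup, at bounded cost. Each step below occupies a fixed short time interval.

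If $x$ is an eigenvector of $\J$, a torque parallel to $x$ brings it to zero without changing its direction. If $\J$ has a repeated eigenvalue, say $J_1=J_2$, then $\dot x_3=u_3$. A torque along $e_3$ brings $x_3$ to zero, after which $x$ is zero or an eigenvector of bounded norm.

It remains to consider $J_1<J_2<J_3$, with $x(0)$ not an eigenvector. Put $k_1=J_1^{-1}-J_2^{-1}$ and $k_3=J_2^{-1}-J_3^{-1}$. The free motion preserves
\[
\Delta=k_3x_3^2-k_1x_1^2,\qquad N=(k_1+k_3)x_1^2+k_3x_2^2 .
\]
We first steer to the separatrix $\Delta=0$. Suppose that the initial value $\Delta_0$ is positive and that $x_3(0)>0$. The other cases with $\Delta_0\ne0$ follow by changing signs or exchanging the axes $e_1$ and $e_3$.

Apply $u=-p\psi e_3$, where $\psi$ is a bump and $p\ge0$. In the open set $\mathcal O=\{\Delta>0,\ x_3>0\}$,
\[
\frac d{dt}\sqrt\Delta=-\frac{k_3x_3}{\sqrt\Delta}\,p\psi\le-\sqrt{k_3}\,p\psi .
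\]
Since $\Delta=0$ on $\partial\mathcal O$, a trajectory ending in $\mathcal O$ has been in $\mathcal O$ throughout. This is impossible for $p=\sqrt{\Delta_0/k_3}$, whereas for $p=0$ the trajectory does end in $\mathcal O$. By continuity, some $p$ between these values puts the endpoint on $\partial\mathcal O$. This $p$ is bounded independently of $\lambda$. The torque preserves $N>0$, so the final value of $|x|$ lies between two positive constants.

On $\Delta=0$, the free motion is either steady about $e_2$ or satisfies
\[
x_2=\pm|x|\tanh\big(\lambda\sqrt{k_1k_3}\,|x|\,(t-t_*)\big),
\]
with $x_1,x_3$ proportional to the corresponding hyperbolic secant. Divide the next time interval into three equal parts. One of the outer parts is at a distance from $t_*$ that is bounded below. On that part, $x-x_*$ and its first two derivatives are $O(\lambda^2e^{-c\lambda})$, where $x_*$ is one of $\pm|x|e_2$. Replace $x$ there by $x_*+\chi(x-x_*)$, where the fixed cutoff $\chi$ passes from $1$ to $0$, and keep $x=x_*$ afterwards. Since $F(x_*)=0$, the torque required by \eqref{eq:euler} is exponentially small in $C^1$. Finally, brake along $e_2$.
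\end{IEEEproof}

\subsection{Non-Spherical Bodies}

We call $x\neq0$ \emph{tumbling} if $|x|^2/\langle x,\J^{-1}x\rangle$ is not an eigenvalue of $\J$. This excludes exactly the steady rotations and the separatrix. If $\J$ is not a multiple of the identity, tumbling states form an open set of full measure.

\begin{theorem}\label{thm:nonsph}
Suppose $\J\Omega_0$ is tumbling and $L_0\ne L_1$. Then minimizing quintics satisfy $\cA\asymp\lambda^4$, for any fixed tension. Minimizing cubics satisfy $\cA=O(\lambda^4)$, and $\cA\asymp\lambda^4$ if $\J$ has three distinct eigenvalues.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bounds.} Both families have $\|\alpha\|_2=O(\lambda)$, and hence $\|\Omega\|_\infty=O(\lambda)$. Quintics also have $\|D\alpha\|_2=O(\lambda)$. Cubics solve
\begin{equation}\label{eq:cubic}
D^2\alpha+\mathcal R(\alpha,\Omega)\Omega=0,
\end{equation}
where $\mathcal R$ is the curvature tensor \cite{NHP}. Thus $\|D^2\alpha\|_2=O(\lambda^3)$, and interpolation in a parallel frame gives $\|D\alpha\|_2=O(\lambda^2)$. In both cases $\dot\alpha=D\alpha-\Gamma(\Omega)\alpha$ is $O(\lambda^2)$ in $L^2$, so $\cA=O(\lambda^4)$. This part uses no assumption on $\J$ or on the data.

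\emph{Lower bounds.} Suppose that $\cA=o(\lambda^4)$ along a sequence. Then
\[
\|x\|_\infty+\|u\|_2=O(1),\qquad\|\dot u\|_2=o(\lambda).
\]
We claim that
\begin{equation}\label{eq:Bu}
\|B(x)u\|_1\to0,
\end{equation}
where $B(x)u=\Gamma(\J^{-1}x)\J^{-1}u$ for quintics and $B(x)u=\langle F(x),\J^{-1}u\rangle$ for cubics. For quintics, this follows from $\lambda^2B(x)u=D\alpha-\dot\alpha$. For cubics, \eqref{eq:cubic} shows that
\[
H=\langle D\alpha,\J\Omega\rangle-\tfrac12\langle\alpha,\J\alpha\rangle
\]
is constant in time, and that
\[
\frac d{dt}\langle\alpha,\J\Omega\rangle=H+\tfrac32\langle\alpha,\J\alpha\rangle .
\]
Integrating against a bump gives $H=O(\lambda^2)$, so $\langle D\alpha,\J\Omega\rangle$ is $O(\lambda^2)$ in $L^1$. By \eqref{eq:skew}, $\lambda^3B(x)u=\langle D\alpha-\dot\alpha,\J\Omega\rangle$, and \eqref{eq:Bu} follows.

Let $\varphi_\sigma$ be the flow of $F$, and let $y$ be tumbling. We next show that $B(\varphi_\sigma y)z\equiv0$ forces $z=0$. By \eqref{eq:skew}, in both cases the orbit of $y$ lies in a level set of $\langle\cdot,\J^{-1}z\rangle$.

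If the eigenvalues of $\J$ are distinct, this orbit is not planar. Indeed, it encircles a principal axis and is invariant under changing the sign of either transverse coordinate, while its axial coordinate is not constant. Hence $z=0$. If $J_1=J_2\neq J_3$, only quintics need be considered. The orbit is then a circle about $e_3$, so $z$ is parallel to $e_3$. But
\[
\Gamma(\Omega)e_3=\frac{J_3}{2J_1}\,\Omega\times e_3\neq0
\]
along the orbit, and again $z=0$.

Let $\mathcal K$ be the set where the two first integrals of the free motion differ from their values at $x(0)$ by at most $\epsilon$. For small $\epsilon$ it is compact and consists of tumbling states. By analyticity in $\sigma$ and compactness,
\begin{equation}\label{eq:obs}
\int_0^1|B(\varphi_\sigma y)z|\,d\sigma\ge c|z|\qquad(y\in\mathcal K,\ z\in\R^3).
\end{equation}
Partition $[0,T]$ into intervals of length between $1/\lambda$ and $2/\lambda$. Let $I$ be one of them, with left endpoint $t$, and suppose $x(t)\in\mathcal K$. For $r\in I$, Gronwall's inequality gives
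\[
|x(r)-\varphi_{\lambda(r-t)}x(t)|\le c\int_I|u|\le c'\lambda^{-1/2},
\]
and we also have $|u(r)-u(t)|\le\int_I|\dot u|$. Using \eqref{eq:obs} with $y=x(t)$ and $z=u(t)$, we obtain
\[
\int_I|u|\le c\int_I\big(|B(x)u|+\lambda^{-1/2}|u|+\lambda^{-1}|\dot u|\big).
\]
The sum of the right sides over all such intervals tends to zero. The first integrals change at a rate of at most $c|u|$. By induction, for large $\lambda$ every interval of the partition therefore starts in $\mathcal K$. Thus $\|u\|_1\to0$, contradicting \eqref{eq:impulse}.
\end{IEEEproof}

The quadrotor simulated in \cite{CG} has three distinct moments of inertia. For that body and generic data, cubics and quintics thus have command energies of the same order, and both exceed the minimum by a factor of order $\lambda^2$.

\subsection{The Spherical Body}

Let $\J$ be a multiple of the identity, normalized to $\J=I$. Then $\tau=\dot\Omega$, and $x=\Omega/\lambda$ satisfies $\dot R=\lambda R\hat x$. Lemma~\ref{lem:speed} now applies with $g=R$ and $w=x$, and $P$ represents the spatial spin axis $Rx/|x|$. Recall the angles $\theta_b,\theta_s$ of \eqref{eq:angles}.

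\begin{theorem}\label{thm:sph}
Let $\J=I$.
\begin{enumerate}
\item If $0<\theta_s<\pi$, then
\[
\lim_{\lambda\to\infty}\frac{\cA^*(\lambda)}{\lambda^2}=\frac1{K^2}\min_x\int_0^T\big(|\dot x|^2+C^2|\ddot x|^2\big)\,dt .
\]
The minimum is over $H^2$ curves from $\Omega_0$ to $\Omega_1$ in $\R^3$ that pass through the origin and have $\dot x(0)=\dot x(T)=0$. It does not depend on $R_0$ or $R_1$.
\item If $\theta_s\ne\theta_b$ and the tension is overdamped, minimizing quintics satisfy $\cA=o(\lambda^4)$.
\item If $\theta_s>0$ and $\theta_s^2+\theta_b^2<\pi^2$, minimizing cubics satisfy $\cA\asymp\lambda^4$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The minimum is attained, as in Lemma~\ref{lem:scalar}. By \eqref{eq:A} and Theorem~\ref{thm:opt}, nearly optimal curves $x$ are bounded in $H^2$. Since $\theta_s>0$, Lemma~\ref{lem:speed} shows that their weak limits pass through the origin. Lower semicontinuity gives the lower bound.

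Conversely, a competitor can be approximated in $H^2$ by smooth competitors that are constant near the ends and are nonconstant and affine near a zero $s$. A small generic perturbation removes all other zeros, because the curve lies in $\R^3$. Fix such an $x$, a unit vector $e\perp\dot x(s)$, and a bump $\chi$ supported where $x$ is affine, with $\chi(s)>0$. Solve
\[
\dot G=\lambda G\,(x+b\chi e)^\wedge,\qquad G(0)=I,
\]
and consider the angle between $\nu_0$ and $G(T)\nu_1$, where $\nu_i=\Omega_i/|\Omega_i|$. For $b=0$, the spin axis is exactly reversed on the affine piece, and moves by $O(1/\lambda)$ elsewhere by Lemma~\ref{lem:speed}. The angle therefore tends to $\pi$. For $b=\lambda^{-1/4}$ it tends to $0$. For large $\lambda$, some intermediate $b$ makes it equal to $\theta_s$.

Both $G(T)$ and $R_0^TR_1$ now send $\nu_1$ to a vector at angle $\theta_s$ from $\nu_0$. Hence
\[
R_0^TR_1=\exp(p_0\hat\nu_0)\,G(T)\exp(p_1\hat\nu_1)
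\]
for some $p_0,p_1\in[0,2\pi)$. Add $\lambda^{-1}p_i\psi_i\nu_i$ to $x+b\chi e$, where $\psi_0,\psi_1$ are bumps in the interiors of the two constant pieces. This yields an admissible motion, and all the corrections tend to zero in $H^2$.

2) Here $D\alpha=\ddot\Omega+\frac12\Omega\times\dot\Omega$. In terms of the profile $w$,
\[
\|\ddot\Omega\|_2\le\lambda\|\ddot w\|_2+\tfrac12\lambda^2\|w\times\dot w\|_2 .
\]
The geodesics do not meet. By Theorem~\ref{thm:main} and Proposition~\ref{prop:over}, every limiting profile satisfies $w\times\dot w=0$. Hence $\|\dot\tau\|_2=\|\ddot\Omega\|_2=o(\lambda^2)$.

3) The upper bound was obtained in the proof of Theorem~\ref{thm:nonsph}. For the lower bound, we show that cubics keep a speed of order $\lambda$. Consider the competitors
\[
R=R_s\exp(\phi\hat e_3)R_b^T,\qquad\dot\phi=\lambda\rho+p\psi .
\]
Here $\rho$ is a smooth positive function with end values $r_0,r_1$. The smooth curves $R_s,R_b$ in $\SO(3)$ are constant near the ends, with $n_s=R_se_3$ joining $R_0\nu_0$ to $R_1\nu_1$ and $n_b=R_be_3$ joining $\nu_0$ to $\nu_1$. The function $\psi$ is an interior bump, and $\phi(0),p\in[0,2\pi)$ are chosen to match the end attitudes. Differentiation gives
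\[
\dot\Omega=\lambda\big(\dot\rho\,n_b+\rho\,\dot n_b+\rho R^T\dot n_s\big)+O(1).
\]
The last two vectors are orthogonal to $n_b$. Their inner product is a combination of $\cos\phi$ and $\sin\phi$ with fixed smooth coefficients, so its integral tends to zero. Therefore
\[
\lambda^{-2}\|\dot\Omega\|_2^2\to\int_0^T\big(\dot\rho^2+\rho^2(|\dot n_s|^2+|\dot n_b|^2)\big)\,dt .
\]
Let $(n_s,n_b)$ move along a shortest geodesic of $S^2\times S^2$, whose length is $\Theta=(\theta_s^2+\theta_b^2)^{1/2}<\pi$. The last integral is then the energy of a plane curve in polar coordinates. Approximating a straight segment, we find that minimizing cubics satisfy
\[
\limsup T\|\dot x\|_2^2\le r_0^2+r_1^2-2r_0r_1\cos\Theta<(r_0+r_1)^2 .
\]
On the other hand,
\[
\sqrt T\,\|\dot x\|_2\ge\|\dot x\|_1\ge r_0+r_1-2\min|x| .
\]
So $\min|x|\ge c$ for large $\lambda$. Since $\theta_s>0$, Lemma~\ref{lem:speed} gives $\|\dot x\|_\infty+\|\ddot x\|_1\ge c\lambda$. As $\|\dot x\|_\infty\le\|\ddot x\|_1+O(1)$, we conclude that $\|\dot\tau\|_2=\lambda\|\ddot x\|_2\ge c\lambda^2$. Together with $\|\tau\|_2=O(\lambda)$, this gives $\cA\ge c\lambda^4$.
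\end{IEEEproof}

The conditions on the angles in 2) and 3) hold together on a nonempty open set of boundary data. On this set, the saving achieved by quintics in overdamped tension is unbounded.

These results concern global minimizers and the command needed to follow them exactly. They do not include the feedback transients present in the simulations of \cite{CG}, and they do not estimate the speed at which the asymptotic orders become visible. We have not determined the leading constant of $\cA^*$ for non-spherical bodies, or the exact order of the quintic's command energy for the spherical body.

\end{document}
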